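# Age of Estimates Without the Markov Assumption: Max-Min Job Submission Under a Mean Service Time Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource allocator that submits jobs to a Markov machine uses the age of its estimate in two ways. It may stop trusting a "free" estimate once it is old, or it may gamble on a "busy" estimate once it is old. Both rules are derived from exponential service times. We ask what remains of them when only the long-run mean service time is known, and individual service times may depend causally on the history. For Poisson arrivals, Poisson queries and a unit buffer, we find the largest revenue that can be guaranteed, as the maximum of an explicit function of one variable. An optimal policy keeps an age cutoff for free estimates, but replaces the age of a busy estimate by a coin and a memoryless timer. One machine, which reacts to queries and submissions, holds every policy to the same revenue. No switching policy and no positive threshold attains this guarantee. Finally, for i.i.d. service times and an allocator that always has a job, we show that the Markov machine is the least profitable machine of its mean exactly when an explicit inequality holds. The same inequality separates its switching and threshold regimes.

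## I. Introduction

A shared compute unit alternates between free and busy periods, and its users see it only through occasional status reports. A job that finds the unit free earns a revenue, while a job that finds it busy is discarded at a penalty. The timing of submissions therefore matters.

Liyanaarachchi and Ulukus [1] solved this problem for a Markov machine (MM) and a resource allocator (RA) with a unit buffer. Their optimal policy takes one of two forms. A *switching policy* submits only on a free estimate of age at most $\kappa$. A *threshold policy* submits on any free estimate, and also on a busy estimate of age at least $\Gamma$.

These two uses of age rest on different assumptions. A recent free estimate is reliable because internal jobs arrive at a limited rate. An old busy estimate is promising because exponential jobs are unlikely to run for long. The second assumption is fragile, since an RA may know the mean service time and little else. Job sizes can be correlated or heavy-tailed, and the speed of the machine can change in response to its traffic.

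We ask how much revenue can be guaranteed from the mean alone, and which use of age survives. In the model of [1], with arbitrary causal service times, we find a max-min optimal policy and a matching worst-case machine for all parameter values (Theorems 1 and 2). The age of a free estimate enters through one cutoff, and the age of a busy estimate is not used. For a class of policies containing those of [1], we show that the waiting law following a submission is forced (Theorem 3). We then ask whether the MM is at least the worst machine with i.i.d. service times, and answer this for a backlogged RA (Theorem 4).

## II. Related Work

Monitoring and job assignment for MMs are studied in [2]–[4] and surveyed in [5]. The policies of [1]–[4] are designed for specified stochastic dynamics. Bond and Khilji [6] bound the number of failed admissions for an arbitrary availability sequence. Their admissions do not change the machine, and their optimality results assume a Markov state.

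Coffman, Gilbert and Kogan [7] study the timing of redial attempts for exponential and constant call durations. Diamond [8] finds randomized minimax schedules for detecting a single event. Neither model has a stream of buffered jobs, status queries, and a constraint that links successive service times.

Several ideas used here are classical. That Poisson attempts make a loss system depend only on the mean service time is the insensitivity of Erlang's formula [9]. Our worst-case machine controls the belief of its opponent, as in [10]. It enforces its mean by varying a multiplier with an accumulated deficit, as in Blackwell approachability [11] and virtual queues [12]. Theorem 4 asks the revenue analogue of a question in [13], where the exponential server has the least timing capacity for its mean.

The nearest work is [1]. We keep its arrivals, queries, buffer and payoffs, and remove its assumption on service times.

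## III. System Model

Internal jobs, external jobs and queries arrive as independent Poisson processes of rates $\alpha$, $\lambda$ and $\mu$. An internal job starts service if the machine is free and is lost otherwise. An external job waits in the RA's unit buffer until submitted, and is lost if the buffer is occupied. A submission to a free machine starts service and earns $r$. A submission to a busy machine is discarded and costs $c$. These are $r_s$ and $c_d$ in [1]. All parameters are positive.

We call a query or a submission a *contact*. A contact reveals the state that the machine had just before it. A query sets the RA's estimate to the reported state, and a submission sets it to busy. The *age* of the estimate is the time since the last contact. The system starts just after a submission.

A *policy* chooses submission times from the RA's observations and private randomness. A *machine* chooses when the job in service ends. It may use its own randomness and all past arrivals and contacts, but not future events or the RA's private draws. Service times may be zero. In particular, a machine may end a job right after a contact, before the RA acts again. It can become busy only by starting a job.

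Let $K(t)$ be the number of jobs started by time $t$, and let $F(t)$ be the time spent free. Put
$$Z(t)=K(t)-\beta\,(t-F(t)).$$
A machine is *admissible* for a policy if, under that policy,
$$\liminf_{t\to\infty} Z(t)/t\ge 0\quad\text{a.s.}\tag{1}$$
Since $K(t)=O(t)$, this holds whenever the service times satisfy $\limsup_n(\sigma_1+\dots+\sigma_n)/n\le1/\beta$ a.s. It covers every stationary ergodic sequence of mean $1/\beta$. The MM is the case of i.i.d. $\mathrm{Exp}(\beta)$ service times.

Let $S(t)$ and $D(t)$ count successful and discarded submissions, and let $R(t)=rS(t)-cD(t)$. The *revenue rate* is $\liminf_t\mathbb E[R(t)]/t$. Dividing it by $\lambda$ gives revenue per job, as used in [1]. The *guarantee* of a policy is the infimum of its revenue rate over admissible machines. We seek the largest guarantee.

## IV. Main Results

Call the estimate *fresh* if it is free and its age is less than $\kappa$. The *lottery policy* with parameters $(\kappa,a,\nu)$ acts as follows.

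1. A job accepted while the estimate is fresh is submitted at once.
2. Any other accepted job is submitted at once with probability $a$, and is held otherwise.
3. A held job is submitted at the next free report or after an independent $\mathrm{Exp}(\nu)$ time, whichever comes first. For $\nu=0$ there is no timer.

The three parameters will be functions of one number $p\in(0,1]$. Write $s=\alpha+\beta$, $\theta=\lambda c/((r+c)s)$ and $n_0=(\lambda+\mu)/\alpha$. Define
$$I(p)=\int_0^\infty e^{-(\lambda+\mu)w}(e^{-\alpha w}-p)^+dw=\frac{1-p^{n_0+1}}{\lambda+\mu+\alpha}-\frac{p(1-p^{n_0})}{\lambda+\mu},$$
$$J(p)=1-\mu I(p),\qquad m(p)=\frac{p\,[\lambda/J(p)-\mu(1-p)]-\theta s}{\theta+p\,[1/J(p)-1]}.\tag{2}$$
Suppressing the argument $p$, set
$$\kappa=\frac1\alpha\ln\frac1p,\qquad a=1-\frac{\lambda-m}{\lambda J},\qquad \nu=m-\mu(1-p),\tag{3}$$
$$\eta(p)=\frac{(r+c)m}{s+m},\qquad L(p)=(r+c)\,\frac{\beta m-sp\nu}{s+m}.\tag{4}$$
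Finally, let
$$\mathcal P=\{p\in(0,1]:\mu(1-p)\le m(p)\le\lambda\},\qquad V=\max_{p\in\mathcal P}L(p).\tag{5}$$
The first lemma shows that these quantities are well defined.

**Lemma 1.** *The set $\mathcal P$ is nonempty and compact, and $V>0$. Every $p\in\mathcal P$ has $\nu\ge0$ and $0<a\le1$. Moreover, there are $0<\eta_0<\eta_1\le r$ such that*
$$\eta_0\beta\le V,\qquad \lambda(r-\eta_1)-\alpha\eta_1\le V,\qquad [\eta_0,\eta_1]\subseteq\eta(\mathcal P).\tag{6}$$

**Theorem 1.** *For every $p\in\mathcal P$, the lottery policy (3) has revenue rate at least $L(p)$ on every admissible machine.*

Appendices A and B prove these statements. The next theorem shows that no policy has a larger guarantee, even if it uses its whole history.

**Theorem 2.** *There is a machine such that, under every policy, $(\sigma_1+\dots+\sigma_n)/n\to1/\beta$ a.s. and*
$$\mathbb E[R(t)]\le Vt+O(t^{2/3}).$$
*This machine observes only its contacts and its internal jobs.*

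**Corollary 1.** *The largest guarantee is $V$. It is attained by the lottery policy (3) at any maximizer of (5).*

The machine is constructed in Appendix C. Its main device is to be free with a fixed probability $p$ after each busy report or submission, so that waiting on a busy estimate does not improve the odds.

We next show that the coin and the timer are necessary. Call a policy *regenerative* if it starts afresh after each submission and submits a held job as soon as a query reports free. The switching and threshold policies of [1] are regenerative. For such a policy, let $T$ be the time from a submission to the next external arrival. Let $W\in[0,\infty]$ be the time for which this job would be held if no query occurred after that submission. Thus $W$ is a possibly randomized version of the waiting time $\tau_{1,T}$ of [1].

**Theorem 3.** *Suppose that a regenerative policy has guarantee $V$. Then there is a maximizer $p$ of (5) such that, given almost every value of $T$, the wait $W$ is zero with probability $a(p)$ and is otherwise $\mathrm{Exp}(\nu(p))$. Here $\mathrm{Exp}(0)$ means $W=\infty$.*

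**Corollary 2.** *Every switching policy, and every threshold policy with $\Gamma>0$, has guarantee strictly less than $V$.*

Appendix D proves Theorem 3. The corollary follows because $a>0$, whereas these policies have $W>0$ for all small $T$.

**Remark 1.** The inequality $a>0$ holds however large the penalty is. An optimal regenerative policy must sometimes submit moments after it knew the machine to be busy.

**Remark 2.** The machine of Theorem 2 reacts to its contacts. For service times that are independent of the contacts, $V$ remains a lower bound, but we do not claim that it is the best one.

We now turn to i.i.d. service times, independent of everything else. For this result we assume a *backlogged* RA, which always has a job and makes finitely many submissions in expectation on bounded intervals. Let $g^*(G)$ be the supremum of the revenue rate over policies that know the service law $G$. The laws
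$$G_\varepsilon=\varepsilon\,\delta_0+(1-\varepsilon)\,\mathrm{Exp}((1-\varepsilon)\beta),\qquad 0\le\varepsilon<1,$$
all have mean $1/\beta$, and $G_0$ gives the MM.

**Theorem 4.** *For a backlogged RA, $G_0$ minimizes $g^*(G)$ over all laws of mean $1/\beta$ if and only if*
$$r\beta(\alpha+\beta)\le c\,\alpha(\alpha+\beta+\mu).\tag{7}$$
*If (7) holds, submitting only at free reports is optimal for the MM, and the minimum is $r\mu\beta/(s+\mu)$. If (7) fails, a threshold policy with finite $\Gamma$ is optimal for the MM, and $g^*(G_\varepsilon)<g^*(G_0)$ for all sufficiently small $\varepsilon>0$.*

Appendix E contains the proof.

## V. Numerical Results

The table compares $V$ with the optimal revenue rate on a known MM, for $c=3$. The first two rows use parameters from the experiments of [1]. The entries are rounded evaluations of the formulas, and no proof depends on them.

| $\alpha$ | $\beta$ | $\lambda$ | $\mu$ | $r$ | $\kappa$ | $a$ | $\nu$ | $V$ | Known MM |
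|---|---|---|---|---|---|---|---|---|---|
| 0.2 | 0.5 | 0.3 | 0.5 | 2 | 0.79 | 0.22 | 0 | 0.24 | 0.29 |
| 0.5 | 0.3 | 0.3 | 0.5 | 2 | 0.31 | 0.23 | 0 | 0.12 | 0.18 |
| 0.2 | 0.5 | 0.7 | 0.1 | 5 | 3.3 | 0.28 | 0.17 | 0.42 | 0.73 |

Trusting the exponential law can lose money even with i.i.d. service times. Consider a backlogged RA with threshold $\Gamma$, and count a free report and the submission it triggers as one contact. The gaps between contacts are i.i.d. copies of $X=\min\{\mathrm{Exp}(\mu),\Gamma\}$. Under $G_\varepsilon$, the fraction $\phi$ of contacts that find the machine free solves
$$\phi=\beta/s+(\varepsilon\phi-\beta/s)\,\mathbb E\big[e^{-(1-\varepsilon)sX}\big].$$
As $\varepsilon\to1$, it tends to $\phi_1=\beta\,\mathbb E X/(1+s\,\mathbb EX)$, and the revenue rate tends to $[r\phi_1-c(1-\phi_1)e^{-\mu\Gamma}]/\mathbb EX$.

Take $\alpha=\beta=0.5$, $\mu=0.01$, $r=3$ and $c=2$. The optimal threshold for the MM is $\Gamma\approx3.01$. It earns about $0.134$ on the MM and about $-0.031$ in this limit. Replacing the threshold by a timer of rate $0.11$ earns about $0.039$ under every law of the same mean.

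## VI. Conclusion

We determined the best revenue guarantee in the model of [1] when service times are causal and constrained only in their long-run mean. The cutoff on the age of a free estimate survives, while the deterministic wait on a busy estimate gives way to a coin and a memoryless timer. For i.i.d. service and a backlogged RA, the MM is the worst case exactly in its switching regime. The worst i.i.d. law in the threshold regime, and at finite $\lambda$, remains open.

## Appendix A: Proof of Lemma 1

Treat $p\in[0,1]$ and $m\in[0,\lambda]$ as free variables. Put
$$b=\frac{\lambda-m}{J(p)},\qquad \nu=m-\mu(1-p),\qquad \Phi(p,m)=p(\nu+b)-\theta(s+m).$$
Since $I(p)\le(1-p)/(\lambda+\mu)$, we have $J>0$, so $\Phi$ is continuous. The equation $\Phi=0$ is equivalent to $m=m(p)$. Also,
$$\Phi(0,m)<0,\qquad \Phi(1,m)=\lambda-\theta(s+m)=\theta\,(sr/c-m).$$
The first inequality shows that $\mathcal P$ is compact. The second shows that $m>0$ on $\mathcal P$, since $m=0$ would force $p=1$.

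Whenever $m>0$ and $\nu\ge0$, we have $\lambda\mu I\le m\lambda/(\lambda+\mu)<m$, and hence
$$\lambda-b=(m-\lambda\mu I)/J>0.\tag{8}$$
As $\lambda a=\lambda-b$ and $b\ge 0$, this gives $0<a\le1$ on $\mathcal P$.

Let $m_1=\min\{\lambda,sr/c\}$ and $p_0(m)=(1-m/\mu)^+$. Then $\Phi(p_0(0),0)>0$. We claim that $\Phi(p_0(m_1),m_1)<0$. This is clear if $p_0(m_1)=0$. Otherwise $\nu=0$ at this point. If $m_1=\lambda$, then $b=0$. If $m_1=sr/c$, then $b<\lambda=\theta(s+m_1)$ by (8). The claim follows in both cases.

Let $m_0$ be the largest zero of $\Phi(p_0(m),m)$ in $(0,m_1)$. For $m\in[m_0,m_1]$ we have $\Phi(p_0(m),m)\le0\le\Phi(1,m)$. So $\Phi(p,m)=0$ for some $p\in[p_0(m),1]$, and this $p$ lies in $\mathcal P$. With $\eta_i=(r+c)m_i/(s+m_i)$, we obtain $0<\eta_0<\eta_1\le r$ and the inclusion in (6).

At $p=p_0(m_0)>0$ we have $\nu=0$, so $V\ge L(p)=\eta_0\beta>0$. It remains to prove the second inequality in (6). If $m_1=sr/c$, then $\eta_1=r$ and it is immediate. If $m_1=\lambda$, the corresponding $p$ has $b=0$ and $p\nu=\theta(s+\lambda)$. Then
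$$V\ge L(p)=\eta_1\beta-\lambda c=\lambda(r-\eta_1)-\alpha\eta_1.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Fix $p\in\mathcal P$. Put $\eta=\eta(p)$, $M=r+c-\eta>0$, $b=\lambda(1-a)$ and $H=MbI$. The definitions give
$$\eta s=Mm,\qquad Mp(\nu+b)=\lambda c,\qquad m=\lambda-b+b\mu I,\qquad L(p)=\eta\beta-Mp\nu.$$
The middle two relations imply, for every real $x$,
$$M(p\nu-mx)+\mu Hx+\lambda(Mx-c)=Mb(x-p).\tag{9}$$
Define
$$\Theta(t)=(M-c)S(t)-cD(t)-MmF(t)+Mp\nu t.$$
Internal jobs start at rate $\alpha$ while the machine is free. Hence, writing $\Delta$ for an increment, $\mathbb E[\Delta Z]=\mathbb E[\Delta S+s\Delta F-\beta\Delta t]$. For every policy and machine it follows that
$$\mathbb E[\Delta R-\eta\Delta Z]=\mathbb E[\Delta\Theta]+L(p)\,\mathbb E[\Delta t].\tag{10}$$
This holds between stopping times of finite mean, and conditionally on the history at the first of them.

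Now run the lottery policy, and define a bounded potential $f$ on the state of the system. It equals $Mp-c$ when a job is held, and $0$ when the buffer is empty and the estimate is not fresh. When the estimate is fresh with age $u$, the buffer is empty. In that case let $f=f_1(u)$ if the machine is busy and $f=f_1(u)+d(u)$ if it is free, where
$$f_1(u)=-Mbp\int_0^{\kappa-u}e^{-(\lambda+\mu)w}dw,\qquad d(u)=Mb\int_0^{\kappa-u}e^{-(\lambda+\mu+\alpha)w}dw.$$
Both functions vanish at $u=\kappa$, and $f_1(0)+d(0)=H$. They satisfy
$$f_1'-(\lambda+\mu)f_1=Mbp,\qquad d'-(\lambda+\mu+\alpha)d=-Mb.\tag{11}$$

Since $d\ge0$, a service completion never decreases $\Theta+f$. We show that all other changes have zero total drift. Let $x=1$ if the machine is free and $x=0$ otherwise.

*A job is held.* By (3), the drift is
$$M(p\nu-mx)+\nu M(x-p)+\mu xM(1-p)=0.$$

*The buffer is empty and the estimate is not fresh.* By (9), the drift is
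$$M(p\nu-mx)+\mu Hx+(\lambda-b)(Mx-c)+b(Mp-c)=0.$$

*The estimate is fresh.* Here $f=f_1+xd$. The drift is
$$M(p\nu-mx)+\mu(Hx-f)+\lambda(Mx-c-f)-\alpha xd+f_1'+xd'.$$
By (9) and (11), it equals $Mb(x-p)+Mbp-Mbx=0$.

Thus $\Theta+f$ is a submartingale, and $\mathbb E[\Theta(t)]$ is bounded below. By (10),
$$\mathbb E[R(t)]\ge L(p)t+\eta\,\mathbb E[Z(t)]-O(1).$$
Since $Z(t)/t\ge-\beta$, Fatou's lemma and (1) give $\liminf_t\mathbb E[Z(t)]/t\ge0$. The theorem follows. ∎

## Appendix C: Proof of Theorem 2

**Step 1: a rule for each $p\in\mathcal P$.** Rule $\mathcal M_p$ acts as follows between consecutive contacts.

- After a submission or a busy report, toss a coin. With probability $p$, end the current job at once and give zero service time to all internal jobs until the next contact. Otherwise remain busy until the next contact.
- After a free report, if an internal job starts within time $\kappa$, keep it in service until the next contact. Give zero service time to internal jobs that start later.

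When the rule is switched on, it acts as if the current state had just been reported. We reveal the whole history up to that moment to the RA, which can only help it.

Between contacts, the state depends only on the latest coin and on new internal arrivals. These are independent of the queries, the external arrivals and the RA's randomness. So the RA's conditional probability $P$ that the machine is free equals $p$ after a submission or a busy report. At age $u$ after a free report it equals $\max\{e^{-\alpha u},p\}$. In expectations, we may therefore treat $\Theta$ as growing at rate $M(p\nu-mP)$ and jumping by $MP-c$ at a submission.

For buffer content $Q\in\{0,1\}$ and $P\in[p,1]$, define
$$h(1,P)=MP-c,\qquad h(0,P)=Mb\int_0^\infty e^{-(\lambda+\mu)w}(Pe^{-\alpha w}-p)^+dw.$$
Then $h(0,p)=0$, $h(0,1)=H$ and $-c\le h\le r+c$. A submission leaves $\Theta+h$ unchanged.

Between events, $\frac{d}{dt}h(0,P)=(\lambda+\mu)h(0,P)-Mb(P-p)$. By (9), the drift of $\Theta+h$ when $Q=0$ is
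$$M(p\nu-mP)+\mu(PH-h)+\lambda(MP-c-h)+\tfrac{d}{dt}h=0.$$
When $Q=1$, the drift is
$$M\big[p\nu-mP+\mu p(1-P)+\dot P\big]=M\big[\dot P-(m+\mu p)(P-p)\big]\le0.$$
Hence $\Theta+h$ is a supermartingale under every policy, with zero drift while $P=p$.

**Step 2: a rule for each $\eta\in[0,\eta_1]$.** We choose a rule such that, on any interval of length $\ell$ and given any past,
$$\mathbb E[\Delta R-\eta\Delta Z]\le V\ell+r+2c.\tag{12}$$

- For $\eta\le\eta_0$, never end a job. Then $\Delta R\le r$ and $-\eta\Delta Z\le\eta_0\beta\ell\le V\ell$.
- For $\eta_0<\eta<\eta_1$, use $\mathcal M_p$ with the smallest $p\in\mathcal P$ such that $\eta(p)=\eta$. Step 1 and (10) give (12).
- For $\eta=\eta_1$, end every job at once. The left side of (12) is at most $(r-\eta_1)(\lambda\ell+1)-\eta_1\alpha\ell$, and (6) applies.

**Step 3: combining the rules.** Divide time into blocks, the $n$th of length $\sqrt n$. Let $z_n$ be the value of $Z$ at the start of block $n$. In that block, use the rule for $\eta=\omega_n(z_n)$, where
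$$\omega_n(z)=\eta_1\min\{1,(1-z/n)^+\}.$$

Put $U_n(z)=\int_z^\infty\omega_n(y)\,dy\ge0$. The function $\omega_n$ is $(\eta_1/n)$-Lipschitz, and $U_{n+1}\le U_n+\eta_1/2$. Therefore
$$U_{n+1}(z_{n+1})-U_n(z_n)\le-\omega_n(z_n)\Delta Z+\frac{\eta_1(\Delta Z)^2}{2n}+\frac{\eta_1}{2}.$$
Let $N_n$ count the internal and external arrivals in the block. It is Poisson with mean $(\alpha+\lambda)\sqrt n$, and $|\Delta Z|\le1+N_n+\beta\sqrt n$. Thus $\mathbb E[(\Delta Z)^2]=O(n)$, and (12) gives
$$\mathbb E[\Delta R+U_{n+1}(z_{n+1})-U_n(z_n)]\le V\sqrt n+O(1).$$
There are $O(t^{2/3})$ blocks by time $t$, and an incomplete block contributes $O(t^{1/3})$. Summing proves the revenue bound.

It remains to check the mean. If $z_n\le0$, then $Z$ does not decrease in block $n$. If $z_n\ge n$, then at most one job starts in that block. By induction, throughout block $n$,
$$-\beta\sqrt n\le Z\le n+2+\max_{j\le n}N_j.$$
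By the Borel–Cantelli lemma, $N_j\le j$ eventually. So $Z(t)=O(t^{2/3})$ a.s., and $K(t)=\beta(t-F(t))+o(t)$.

Counting only internal jobs gives $K(t)\ge\alpha F(t)-o(t)$. Together these yield $K(t)\ge\alpha\beta t/s-o(t)$, and hence $(t-F(t))/K(t)\to1/\beta$. Evaluating at the start times of jobs gives $(\sigma_1+\dots+\sigma_n)/n\to1/\beta$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: a multiplier.** A *cycle* runs from one submission to the next. To each machine rule for a cycle with finite mean length, associate the point
$$(x,z)=\big(\mathbb E[\Delta R-V\Delta t],\ \mathbb E[\Delta Z]\big).$$
These points form a convex set, because rules can be mixed by a coin toss.

No point has $x<0<z$. Otherwise, repeating that rule independently would give an admissible machine with revenue rate below $V$, by the renewal reward theorem. By separation, there are $w_1,w_2\ge0$, not both zero, with $w_1x\ge w_2z$ at every point. Ending all jobs at once gives $z>0$, so $w_1>0$. Hence some $\eta\ge0$ satisfies
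$$\mathbb E[\Delta R-\eta\Delta Z-V\Delta t]\ge0\tag{13}$$
for all these rules.

Suppose that $\eta<\eta_0$, so that $V>\eta\beta$. Let the machine stay busy for a time $N>r/(V-\eta\beta)$ and then end all jobs at once. The variable in (13) is at most $r\mathbb 1\{\Delta t\ge N\}-(V-\eta\beta)\Delta t<0$, a contradiction.

Suppose that $\eta>\eta_1$, and let the machine end all jobs at once. Since $\mathbb E[\Delta t]\ge1/\lambda$, the left side of (13) is at most $r-\eta-(\eta\alpha+V)/\lambda$. This is negative by (6).

Thus $\eta=\eta(p)$ for some $p\in\mathcal P$. Under $\mathcal M_p$ the cycle has finite mean, since every query reports free with probability at least $p$. Step 1 of Appendix C gives $\mathbb E[\Delta\Theta]\le0$. Then (10) and (13) force $L(p)=V$, so (13) becomes
$$\mathbb E[\Delta\Theta]\ge0.\tag{14}$$
Also $p<1$, because $p=1$ gives $m=\nu=sr/c$ and $L(1)=-r\alpha<0$.

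**Step 2: perturbing the machine.** Let $\xi_u$ be a bounded process with bounded derivative and $\xi_0=0$, determined at time $u$ by the external arrivals so far. For small $|\varepsilon|$, put $P_u=p+\varepsilon\xi_u$.

Start the cycle by ending the current job with probability $p$. Until the first contact, at time $\tau$, let jobs end at rate $(\dot P_u+\alpha P_u)/(1-P_u)$, which is nonnegative and bounded. By the forward equation, the machine is then free at time $u$ with conditional probability $P_u$. From the first contact on, use $\mathcal M_p$.

The time and type of the first contact do not depend on $\varepsilon$. Let $E$ be the event that it is a submission. The supermartingale bound after $\tau$, together with (14), gives
$$0\le\mathbb E\Big[\int_0^\tau M(p\nu-mP_u)\,du+\mathbb 1_E\,(MP_\tau-c)+\mathbb 1_{E^c}\big(P_\tau h(Q_{\tau-},1)+(1-P_\tau)h(Q_{\tau-},p)\big)\Big].$$
The right side is affine in $\varepsilon$. It vanishes at $\varepsilon=0$, because the drift of $\Theta+h$ is zero at $P=p$. As $\varepsilon$ can have either sign, its coefficient vanishes too.

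Queries have rate $\mu$, and we have $Mm-\mu H=M\lambda a$ and $Mm-\mu M(1-p)=M\nu$. The vanishing coefficient therefore gives
$$\mathbb E[\xi_\tau\mathbb 1_E]=\mathbb E\int_0^\tau\xi_u\big(\lambda a\,\mathbb 1\{u<T\}+\nu\,\mathbb 1\{u>T\}\big)du.\tag{15}$$

**Step 3: identifying the law of $W$.** We have $\tau=\min\{Y,T+W\}$, where $Y\sim\mathrm{Exp}(\mu)$ is independent of $(T,W)$. In (15), take $\xi_u=\varphi(T)\chi(u-T)$, with $\varphi$ bounded and $\chi$ smooth and compactly supported in $(0,\infty)$. Varying $\varphi$ and $\chi$ shows that, almost surely,
$$\mathbb P(W\in dw\mid T)=\nu\,\mathbb P(W>w\mid T)\,dw\quad\text{on }(0,\infty).$$
So $W$ is $\mathrm{Exp}(\nu)$ given $T$ and $W>0$.

Next take $\xi_u=\chi(u)$. By the last display, the contributions from times after $T$ cancel in (15). What remains is
$$\int_0^\infty\chi(u)\,\lambda e^{-(\lambda+\mu)u}\big[\mathbb P(W=0\mid T=u)-a\big]du=0.$$
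Hence $\mathbb P(W=0\mid T)=a$ almost surely. ∎

## Appendix E: Proof of Theorem 4

Put $\pi=\beta/s$ and $w=r\mu/(s+\mu)$. If the RA submits exactly once at each free report and at no other time, then $\mathbb E[S(t)]=\mu\,\mathbb E[F(t)]$ and $\mathbb E[Z(t)]=(s+\mu)\mathbb E[F(t)]-\beta t+O(1)$. By (1) and Fatou's lemma,
$$g^*(G)\ge w\beta\quad\text{for every }G\text{ of mean }1/\beta.\tag{16}$$

Under $G_\varepsilon$, the conditional probability $P$ of a free machine satisfies $\dot P=(1-\varepsilon)(\beta-sP)$ between contacts. A query moves it to $1$ or $0$. A successful submission moves it to $\varepsilon$, and a discarded one moves it to $0$. Suppose that a continuous, piecewise $C^1$ function $v$ on $[0,1]$ has $v(0)=0$ and satisfies
$$v(P)\ge P\,(r+v(\varepsilon))-(1-P)c,\tag{17}$$
$$(1-\varepsilon)(\beta-sP)v'(P)+\mu\,(Pv(1)-v(P))\le g.\tag{18}$$
Then $R(t)+v(P_t)-gt$ is a supermartingale under every policy, so $g^*(G_\varepsilon)\le g$.

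**Case 1: (7) holds.** Condition (7) is equivalent to $c/(r+c-w)\ge\pi$. Take $\varepsilon=0$ and
$$v(P)=\max\{wP,\ (r+c)P-c\}.$$
Then (17) holds and $v(1)=r$. On the first piece, the left side of (18) equals $w\beta$. On the second piece we have $P\ge\pi$, $v'\ge w$ and $v\ge wP$, so it is at most $w\beta$. With (16), this proves the assertions for this case.

**Case 2: (7) fails.** Let $y(P)=(1-P/\pi)^{-\mu/s}-1$ and
$$\gamma=\max_{0<P<\pi}\frac{(r+c-w)P-c}{y(P)}.$$
The ratio tends to $-\infty$ at $0$. It is positive near $\pi$ and tends to $0$ there. So $\gamma>0$, and the maximum is attained at some $\bar P\in(0,\pi)$.

Let $v=wP+\gamma y(P)$ on $[0,\bar P]$ and $v=(r+c)P-c$ on $[\bar P,1]$. The two pieces are tangent at $\bar P$, and $v''$ is bounded below by a positive constant on $[0,\bar P)$. For $\varepsilon=0$, (17) holds, and the left side of (18) equals
$$g-c_0(P-\bar P)^+,\qquad g=w\beta+\mu\gamma,\quad c_0=s(r+c)+\mu c.$$
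The policy that submits when $P\ge\bar P$ makes the supermartingale a martingale. Thus $g^*(G_0)=g$. This is the threshold policy with $\pi(1-e^{-s\Gamma})=\bar P$.

For small $\varepsilon>0$, define
$$\tilde v(P)=v(P)+\delta P+\zeta\varepsilon\,\psi(P),\qquad \delta=\frac{v(\varepsilon)}{1-\varepsilon},\qquad \psi(P)=-P\big((1-2P/\bar P)^+\big)^2,$$
where the constant $\zeta>0$ is chosen below.

Since $\psi\le0$, we have $\tilde v(\varepsilon)\le\delta$. So (17) holds for $\tilde v$ if $v+\zeta\varepsilon\psi\ge(r+c)P-c$. This is true for small $\varepsilon$, because $\psi$ is supported in $[0,\bar P/2]$, where $v$ lies strictly above that line.

For $\tilde v$, the left side of (18) equals, uniformly in $P$,
$$g-\Big[c_0(P-\bar P)^++\varepsilon(\beta-sP)(v'(P)-v'(0))\Big]+\zeta\varepsilon\Big[(\beta-sP)\psi'(P)-\mu\psi(P)\Big]+O(\varepsilon^2).$$
The first bracket is at least $c_1\varepsilon P$ for some constant $c_1>0$ and all small $\varepsilon$. For $P\le(\bar P+\pi)/2$, this follows from the lower bound on $v''$, since $\beta-sP$ is bounded away from zero. For larger $P$, the first term is bounded away from zero and the second is $O(\varepsilon)$.

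The second bracket is Lipschitz in $P$ and equals $-\beta$ at $P=0$. It is therefore at most $-\beta+c_2P$ for some $c_2>0$. Choosing $\zeta=c_1/c_2$ gives
$$g^*(G_\varepsilon)\le g-\zeta\beta\varepsilon+O(\varepsilon^2),$$
which is less than $g^*(G_0)$ for all sufficiently small $\varepsilon>0$. ∎

## References

[1] S. Liyanaarachchi and S. Ulukus, "Age of estimates: When to submit jobs to a Markov machine to maximize revenue," arXiv:2507.22865.

[2] S. Liyanaarachchi and S. Ulukus, "Optimum monitoring and job assignment with multiple Markov machines," arXiv:2501.18572.

[3] S. Banerjee and S. Ulukus, "Tracking and assigning jobs to a Markov machine," 2025.

[4] S. Mitrolaris, S. Banerjee and S. Ulukus, "Age of job completion minimization with stable queues," arXiv:2511.04630.

[5] S. Liyanaarachchi and S. Ulukus, "Timeliness: A metric whose time has come," arXiv:2612.39811.

[6] A. Bond and S. I. Khilji, "Budgeted admission from timestamped capacity records in shared clusters," arXiv:2610.28392.

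[7] E. G. Coffman, E. N. Gilbert and Y. A. Kogan, "Redialing policies: Optimality and success probabilities," *Probability in the Engineering and Informational Sciences*, vol. 13, 1999.

[8] H. Diamond, "Minimax policies for unobservable inspections," *Mathematics of Operations Research*, vol. 7, 1982.

[9] B. A. Sevast'yanov, "An ergodic theorem for Markov processes and its application to telephone systems with refusals," *Theory of Probability and Its Applications*, vol. 2, 1957.

[10] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, 1956.

[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[13] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Transactions on Information Theory*, vol. 42, 1996.
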